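# Reducing the Maximum Flow Beyond the Linear Programming Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of removing edges of minimum total cost from a directed network so that the maximum $s$-$t$ flow becomes at most $k$. Given $\epsilon>0$, the known bi-criteria algorithms either exceed the optimal cost by a factor of at most $1+\epsilon$, or exceed the threshold by a factor of at most $1+\frac1\epsilon$. This is the best guarantee that can be proved against the natural linear program.

We improve both factors at once, for arbitrary capacities and costs. Let $N$ be the number of vertices plus the number of edges. For every fixed $\epsilon$, we give a randomized polynomial time algorithm that lowers both factors by $\Omega(1/\log^{3/2}N)$ and still violates only one of the two criteria. If both criteria may be violated, a second randomized algorithm lowers both factors by $\Omega(1/\sqrt{\log N})$. The saving cannot be made a constant, assuming the Small Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$.

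## 1 Introduction

We consider the following problem, which is the minimum cost form of network flow interdiction.

**Definition 1 (Flow Reduction Problem).** *We are given a directed graph $G=(V,E)$, two vertices $s$ and $t$, and a threshold $k$. Every edge $e$ has a capacity $c_e$ and a removal cost $r_e$. All numbers are nonnegative integers. A set of edges is feasible if the maximum $s$-$t$ flow after its removal is at most $k$. We seek a feasible set of minimum total cost, and denote this cost by $OPT$.*

The problem models the choice of links to block or to inspect. For example, Gonshorovitz [10] uses it to select bank transactions for an audit, so that any transfer of more than $k$ units between two accounts must use an audited transaction.

The problem is NP-hard. The known bi-criteria algorithms balance the cost against the remaining flow, using a linear program or its Lagrangian relaxation. If they lose a factor $\alpha$ in the cost and a factor $\beta$ in the flow, then $\frac1\alpha+\frac1\beta\le1$.

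No comparison with the linear program can do better. A single edge of cost 1 and capacity $gk$, where $g>\beta$, has to be removed, whereas the linear program pays only $1-\frac1g$. In this paper we design algorithms for which $\frac1\alpha+\frac1\beta>1$.

## 2 Results

We use the two notions of approximation of [10].

**Definition 2.** *An $(\alpha,\beta)$-approximation outputs a set of cost at most $\alpha\cdot OPT$ whose removal leaves a flow of at most $\beta k$. An $(\alpha\vee\beta)$-approximation guarantees in addition that the cost is at most $OPT$ or the flow is at most $k$.*

Theorem 6 of [10] gives a $((1+\epsilon)\vee(1+\frac1\epsilon))$-approximation for every $\epsilon>0$. Our main result improves it at every point of the trade-off. Throughout, $N=|V|+|E|$, $\bar\epsilon=\min\{\epsilon,\frac1\epsilon\}$, and $c_0>0$ is a sufficiently small absolute constant. Both of our algorithms are randomized and succeed with high probability.

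**Theorem 3.** *For every fixed $\epsilon>0$, the flow reduction problem has a randomized polynomial time*
$$\Big((1+\epsilon-\gamma)\vee(1+\tfrac1\epsilon-\gamma)\Big)\text{-approximation, where }\ \gamma=\frac{c_0\,\bar\epsilon^{\,5}}{\log^{3/2}N}.$$
*The running time is $N^{O(1/\bar\epsilon^3)}$ times a polynomial in the input length.*

For the weaker notion the saving is larger, and $\epsilon$ may be part of the input.

**Theorem 4.** *There is a randomized polynomial time algorithm that, given an instance and $\epsilon>0$, provides a $(1+\epsilon-\gamma,\ 1+\frac1\epsilon-\gamma)$-approximation, where $\gamma=c_0\,\bar\epsilon^{\,3}/\sqrt{\log N}$.*

In both theorems $\gamma$ tends to zero as $N$ grows. A simple consequence of a theorem of Raghavendra, Steurer and Tulsiani [16] indicates that this is necessary.

**Proposition 5.** *Assume the Small Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. For constants $\alpha,\beta>1$ with $\frac1\alpha+\frac1\beta>1$, there is no randomized polynomial time $(\alpha,\beta)$-approximation.*

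Both algorithms start from the Lagrangian minimum cut. If this cut is not good enough, then the optimal solution is itself almost a minimum cut. It therefore has a small value in the residual graph, and we search for a substitute there with an algorithm for directed sparsest cut.

The main difficulty in Theorem 3 is that a substitute may be slightly worse than the optimum in both criteria. To rule this out, we show that on suitable families of cuts the residual value of the optimum can be matched without any loss. We also show that polynomially many such families suffice.

## 3 Related Work

The trade-off $(1+\epsilon)\vee(1+\frac1\epsilon)$ goes back to Burch et al. [4]. Gonshorovitz [10] proved it for Definition 1 by decomposing an optimal fractional solution. The same factors appear for $k$-route $s$-$t$ cuts in Chuzhoy et al. [8], for vertex removals in Aissi, Chen and Ravi [2], and for a wider class of interdiction problems in Chestnut and Zenklusen [7]. We know of no earlier improvement of these factors for general networks.

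Chestnut and Zenklusen [6] studied the case in which no violation is allowed. They gave a $2(|V|-1)$-approximation for undirected graphs and a reduction from densest $k$-subgraph. They also related the problem to cuts with two weight functions, which is the view we take in Section 5.

Our results are analogous to that of Karakostas [12] for vertex cover. He used the techniques of Arora, Rao and Vazirani [3] to improve the factor 2 to $2-\Omega(1/\sqrt{\log n})$. We use those techniques only through the directed sparsest cut algorithm of Agarwal et al. [1].

Several other ideas are borrowed. The search in Section 7 was suggested by the work of Goemans and Ramakrishnan [9], who minimize a submodular function under a parity constraint by forcing one element in and one element out. Here weighted sets of vertices replace single elements. The proof of Lemma 14 adapts the weighted majority argument of Littlestone and Warmuth [15]. Section 8 uses the round-or-cut method of Carr et al. [5], and repeated sparse cuts in the manner of Leighton and Rao [14].

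## 4 General Background

A *cut* is a set of vertices that contains $s$ and not $t$. In a directed graph with nonnegative edge weights, the *cut function* $H(S)$ is the weight of the edges leaving $S$. We use the following standard facts.

1. $H$ is submodular: $H(S\cap T)+H(S\cup T)\le H(S)+H(T)$. In particular, a cut formed from $S_1,\dots,S_j$ by unions and intersections has value at most $\sum_iH(S_i)$; indeed, every edge leaving it leaves some $S_i$.
2. $H$ can be minimized in polynomial time over the cuts between two given cuts. This remains true if we add nonnegative penalties for including or excluding vertices.
3. If $H\ge a\ge0$ on all cuts, then $H-a$ is the cut function of the residual graph of a flow of value $a$.

**Theorem 6 ([1], see also [13]).** *Given a directed graph on $n$ vertices with nonnegative edge weights, a randomized polynomial time algorithm finds a nonempty proper subset $S$ that minimizes $H(S)/\min\{|S|,n-|S|\}$ up to a factor of $O(\sqrt{\log n})$.*

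This is our only use of randomness. Repetition makes the error probability exponentially small, so we assume that all calls succeed.

We need a version with terminals and vertex weights. For nonnegative vertex weights $w$, let $b_w(S)=\min\{w(S),w(\overline S)\}$.

**Lemma 7.** *There is an integer $K=O(\sqrt{\log N})$ with the following property. In a graph with at most $N$ vertices, one can find in polynomial time a cut that minimizes $H(S)/b_w(S)$ up to a factor $K$ among the cuts with $b_w(S)>0$, if there are any.*

**Proof** We may assume that $N$ is larger than a constant. Let $T$ be an optimal cut. One minimum cut computation for each ordered pair of vertices of positive weight decides whether $T$ exists, and handles the case $H(T)=0$. Otherwise, guess powers of two $h_0\in[H(T),2H(T)]$ and $b_0\in[b_w(T)/2,b_w(T)]$.

Add an edge $(s,t)$ of weight $h_0$, and edges $(v,s)$ and $(t,v)$ of infinite weight for all $v$. Let $a_v=\lfloor2N\min\{w_v/b_0,1\}\rfloor$. Attach $N^2a_v$ new vertices to $v$ by infinite edges in both directions. The nonempty proper subsets of finite value are now exactly the cuts, together with their attached vertices.

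Since $a(T),a(\overline T)\ge N$, the ratio of $T$ in the new graph is at most $2h_0/N^3$. Theorem 6 gives a cut $S$ whose smaller side has a size $z$ satisfying
$$H(S)+h_0\le 2K_0h_0z/N^3,\qquad K_0=O(\sqrt{\log N}).$$
Hence $z>N$, and so $b_a(S)\ge1$. It follows that $z\le2N^2b_a(S)\le4N^3b_w(S)/b_0$. Therefore $H(S)/b_w(S)\le8K_0h_0/b_0\le32K_0H(T)/b_w(T)$. $\square$

## 5 The Two-Color Model

Fix rational $\alpha,\beta>1$, and let
$$p=\frac1\alpha,\qquad q=\frac1\beta,\qquad \sigma=p+q-1,\qquad \delta=\frac{\min\{p,1-p\}}2 .$$
The known trade-off corresponds to $\sigma=0$, and we take $\sigma>0$. The case $k=0$ is a minimum cut problem, and $OPT=0$ is recognized by removing all edges of cost zero. We therefore assume $k,OPT\ge1$.

Let $L\ge1$ be an integer guess for $OPT$. Replace every edge $e=(u,v)$ by a *red* edge $(u,z_e)$ of weight $r_e/(\alpha L)$, followed by a *blue* edge $(z_e,v)$ of weight $c_e/(\beta k)$. The new graph has $N$ vertices. Let $R(S)$ and $B(S)$ be the red and the blue weight leaving a cut $S$.

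**Lemma 8.** *Every cut $S$ yields a set of cost $\alpha L\cdot R(S)$ whose removal leaves a flow of at most $\beta k\cdot B(S)$. If $L\ge OPT$, there is a cut $S^*$ with $R(S^*)\le p$ and $B(S^*)\le q$.*

**Proof** Remove the edges whose red half leaves $S$. Every remaining $s$-$t$ path uses an edge whose blue half leaves $S$, which bounds the flow.

For the second statement, remove an optimal solution from $G$ and take a minimum cut. For $e=(u,v)$, put $z_e$ on the side of $v$ if $e$ was removed, and on the side of $u$ otherwise. $\square$

**Definition 9.** *A cut is acceptable if $R\le1$ and $B\le1$. It is good if, in addition, $R\le p$ or $B\le q$. A cut that is not good is bad.*

For an $(\alpha\vee\beta)$-approximation it suffices to have a procedure that returns a good cut or reports failure, and does not fail when $L\ge OPT$. Indeed, regard $L=0$ as a failure. Binary search up to $\sum_er_e$ finds an $L$ that succeeds while $L-1$ fails, and then $L\le OPT$. In the same way, acceptable cuts give an $(\alpha,\beta)$-approximation.

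A cut with $R+B\le1$ is good, because $p+q>1$. After one minimum cut computation we may thus assume that the *excess*
$$D(S)=R(S)+B(S)-1$$
is positive for all cuts. Note that $D(S^*)\le\sigma$.

With the edge weights $h_e$ as capacities there is now a flow of value 1. Decompose it into at most $2|E|$ simple paths, discarding cycles, and view the decomposition as a random $s$-$t$ path $P$. Let $f_e=\Pr[e\in P]\le h_e$. Then
$$D(S)=\sum_{e\text{ leaves }S}(h_e-f_e)+\sum_{e\text{ enters }S}f_e, \tag{1}$$
so $D$ is a cut function.

A path is *regular* for $S$ if its vertices in $S$ form a prefix of it. Any other path has an edge entering $S$. By (1), $P$ is irregular with probability at most $D(S)$.

The *exit edge* of $P$ from $S$ is its first edge leaving $S$. Let $\rho(S)$ be the probability that this edge is red. Then $\rho(S)\le R(S)$ and $1-\rho(S)\le B(S)$.

We give every bad cut a *type*. The type is $0$ if $B>1$, it is $1$ if $B\le1<R$, and it is $p$ if the cut is acceptable. Different types differ by at least $2\delta$.

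**Lemma 10.** *A bad cut satisfies $R<D$ if its type is $0$, $B<D$ if its type is $1$, and $D>\sigma$ if its type is $p$. In all cases $\rho(S)$ is within $D(S)$ of the type.*

**Proof** The statements for types $0$ and $1$ follow from $R+B=1+D$. A cut of type $p$ has $R>p$ and $B>q$. Hence $D>\sigma$, and
$$p-D<R-D=1-B\le\rho\le R=1+D-B<p+D.\qquad\square$$

## 6 Hardness of a Constant Saving

In a weighted undirected graph, let $\mu$ be the probability measure proportional to the degrees. Let $\partial(S)$ be the weight of the boundary of $S$, with weights scaled so that the degrees sum to 1.

We use the following form of [16, Theorem 3.5; see also Remark 3.4]. For every integer $j\ge2$ and every $\zeta>0$ there is $c>0$ such that, for all sufficiently small $\xi>0$, the Small Set Expansion Hypothesis makes it NP-hard to distinguish between two cases:

1. The vertices can be partitioned into $j$ sets, each with $\mu=1/j$ and $\partial\le2\xi/j$.
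2. Every set $S$ with $\zeta\le\mu(S)\le1-\zeta$ has $\partial(S)\ge c\sqrt\xi$.

**Proof (Proposition 5).** Choose a rational $a=i/j$ with $1-\frac1\beta<a<\frac1\alpha$. Choose $\zeta>0$ so that $\alpha(a+\zeta)$ and $\beta(1-a+\zeta)$ are at most $1-\zeta$. Let $M=\zeta/(2\xi)$ and $k=1-a+\zeta$.

For every vertex $v$, create an edge $(s,v)$ of capacity $\mu(v)$ and an edge $(v,t)$ of cost $\mu(v)$. Replace every edge of weight $x$ by two parallel edges in each direction, one of capacity $Mx$ and one of cost $Mx$. All unspecified costs and capacities are prohibitively large, and all numbers are scaled to integers at the end. A solution that uses the cut $\{s\}\cup S$ pays at least $\mu(S)+M\partial(S)$, and the remaining capacity of that cut is $1-\mu(S)+M\partial(S)$.

In the first case, the union of $i$ parts shows that $OPT\le a+\zeta$. The algorithm then returns a solution whose cost and flow are at most $1-\zeta$. The minimum cut after any such solution gives a set with $\zeta\le\mu(S)\le1-\zeta$ and $\partial(S)\le2\xi/\zeta$. For small $\xi$, no such set exists in the second case. $\square$

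## 7 The $(\alpha\vee\beta)$-Approximation

In this section we set
$$\Lambda=\lceil\log_2(N+1)\rceil,\qquad d=\Big\lceil\frac2\delta\Big\rceil,\qquad \Psi=\frac{\delta^2}{8\Lambda},\qquad \psi=\frac\Psi K,\qquad \kappa=\frac{\psi}{4d^2}.$$
We show how to find a good cut under the assumption
$$\sigma\le\frac{\psi}{128\,d^3}. \tag{2}$$

### 7.1 Windows and Probes

We first construct weighted sets of vertices that separate cuts of different types, and that cuts of small excess cannot split evenly.

**Definition 11.** *A probe consists of a set $A$ of paths with $\Pr[A]\ge\delta$, and a marked vertex $v_P$ on each $P\in A$. It defines the vertex weights $w(S)=\Pr[v_P\in S\mid P\in A]$, and we denote the probe by $w$ as well.*

- *A cut $S$ passes $w$ if $w(S)>\frac12$, and fails $w$ otherwise.*
- *A cut $S$ is sparse for $w$ if $D(S)<\Psi\,b_w(S)$.*
- *The probe is rigid if $D(S)\ge\psi\,b_w(S)$ for all cuts $S$.*

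By Lemma 7, we can either find a sparse cut for a given probe or conclude that it is rigid.

A *window* is a pair $X\subset Y$ of bad cuts of different types, each of excess at most $\delta/2$. By Lemma 10, $|\rho(X)-\rho(Y)|\ge\delta$. A path that avoids $Y\setminus X$ has the same exit edge from both cuts. Hence the set $A$ of paths that meet $Y\setminus X$ has probability at least $\delta$.

Let $n_P$ be the number of vertices of $P$ in $Y\setminus X$. The *probe of the window* marks the $\lceil n_P/2\rceil$-th of these vertices on every $P\in A$.

Given a cut $S$ that is sparse for this probe, we *narrow* the window as follows. Let $Z=(S\cup X)\cap Y$. If $Z$ is good, we are done. Otherwise we replace $(X,Y)$ by one of the pairs $(X,Z)$ and $(Z,Y)$ whose two types are different.

**Lemma 12.** *Start from a window with $D(X)+D(Y)\le\delta/4$ and narrow it repeatedly. As long as no good cut is found, the pair remains a window. There are at most $N$ narrowings.*

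**Proof** A sparse cut has $b_w(S)>0$, so every narrowing strictly shrinks $Y\setminus X$.

Consider the potential $\mathbf E\lceil\log_2(n_P+1)\rceil$, which lies in $[0,\Lambda]$. Let $P\in A$ be regular for $S$. If the new pair is $(X,Z)$ and $v_P\notin S$, then $n_P$ drops to at most $\lfloor n_P/2\rfloor$. The same holds if the new pair is $(Z,Y)$ and $v_P\in S$. In either case the potential drops by at least
$$\delta\,b_w(S)-D(S)\ge\frac\delta2\,b_w(S)\ge\frac{\delta}{2\Psi}D(S).$$
The sparse cuts used so far therefore have total excess at most $2\Psi\Lambda/\delta=\delta/4$. Both cuts of the new pair are formed from these cuts and the initial pair by unions and intersections. Their excess is thus at most $\delta/2$. $\square$

### 7.2 Counting Cuts of Small Excess

A cut is *cheap* if $D(S)\le\kappa$. By (2), $S^*$ is cheap. If $S$ is cheap and $w$ is rigid, then
$$b_w(S)\le\frac1{4d^2}. \tag{3}$$

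**Lemma 13.** *Every family $\mathcal U$ of rigid probes has a subfamily $\mathcal U_0$ of size less than $d$ such that every cheap cut that passes some member of $\mathcal U$ passes some member of $\mathcal U_0$. The same holds with "fails" in place of "passes".*

**Proof** Take any $d$ rigid probes. The probabilities of their path sets sum to at least 2. By inclusion-exclusion, two of these sets intersect with probability at least $1/\binom d2>2/d^2$. Name the two probes $w$ and $w'$ so that, with probability more than $1/d^2$, both mark $P$ and $v_P$ is not after $v'_P$.

Suppose that a cheap cut $S$ passes $w'$ and fails $w$. Each of these paths has $v'_P\notin S$, or has $v_P\in S$, or is irregular for $S$. By (3), their probability is at most $\frac2{4d^2}+\kappa<\frac1{d^2}$, a contradiction. Hence every cheap cut that passes $w'$ also passes $w$.

Thus, while the subfamily has at least $d$ members, we can discard $w'$ for the first statement, or $w$ for the second. $\square$

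Two cheap cuts are *equivalent* if they pass exactly the same rigid probes. This refers to all rigid probes, including those that the algorithm never constructs.

**Lemma 14.** *There are at most $Q=(2d+1)^{4d\ln N}=N^{O(d\log d)}$ equivalence classes.*

**Proof** We encode the class of a cheap cut $S$ by a short string. Every path $P$ keeps its own weights on its edges, initially all 1. Let $M_P$ be their sum.

For a rigid probe $w$, let $y(w)$ be the expected fraction of $M_P$ that lies after $v_P$, conditioned on $P\in A$. We predict that $S$ passes $w$ exactly when $y(w)>\frac12$. If all predictions are correct, the string ends, and the weights determine the class of $S$.

Otherwise, apply the first part of Lemma 13 to the probes predicted to be failed, and the second part to those predicted to be passed. This gives a list of at most $2d$ probes, which depends only on the current weights and contains a wrongly predicted probe $w$. Append the position of $w$ in the list to the string. For every $P\in A$, halve the weights before $v_P$ if $S$ passes $w$, and halve the weights after $v_P$ if $S$ fails $w$. A decoder can repeat this update.

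Since the prediction was wrong, the expected fraction of $M_P$ that is halved, conditioned on $A$, is at least $\frac12$. As $\ln(1-x/2)\le-x/2$, the value $\mathbf E\ln M_P$ drops by at least $\delta/4$.

The exit edge of $P$ from $S$ is halved only if $P$ is irregular, or if $v_P$ is on the side of $S$ that has the smaller $w$-weight. This has probability at most $\kappa+\frac1{4d^2}\le\delta/8$. So the expected logarithm of the weight of the exit edge drops by at most $\delta/8$.

The weight of the exit edge never exceeds $M_P$. After $j$ steps we therefore have $-j\delta/8\le\ln N-j\delta/4$, which gives $j\le4d\ln N$. There are at most $Q$ strings of at most this length over $2d$ symbols. $\square$

### 7.3 Matching the Excess of the Optimum

Let $I$ and $O$ be lists of at most $d$ rigid probes each. A cut is *consistent* if $w(S)\ge\frac12$ for all $w\in I$ and $w(S)\le\frac12$ for all $w\in O$. Define
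$$\ell(S)=\sum_{w\in I}(1-w(S))+\sum_{w\in O}w(S).$$
A cut with $\ell(S)\le\frac12$ is consistent.

The next lemma uses approximate sparsest cuts to obtain an exact inequality.

**Lemma 15.** *Let $X_0$ be a consistent cut with $D(X_0)\le\tau$, where $0<\tau\le4\sigma$. In polynomial time one can find either a sparse cut for a listed probe, or a consistent cut $X\supseteq X_0$ with $D(X)\le2\tau$ such that*
$$D(S)\ge D(X)\quad\text{for every consistent }S\supseteq X.$$
*The same holds with both inclusions reversed.*

**Proof** The reversed statement follows by reversing the edges, complementing the cuts, and exchanging $s$ with $t$ and $I$ with $O$. We prove the first statement. We test every cut that we compute, and so we may assume that none of them is sparse.

Let $u=\sum_{w\in O}w$, $\lambda=16\tau$ and $\nu=K\lambda d$. By (2), $\Psi\ge2\nu d$. Starting from $X_0$, we enlarge a consistent cut $X$ while maintaining
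$$D(X)\le\tau+\nu\,u(X). \tag{4}$$
Since $X$ is consistent and not sparse, $w(X)\le D(X)/\Psi$ for every $w\in O$. Thus $\nu\,u(X)\le D(X)/2$, and (4) gives $D(X)\le2\tau$. In particular, $w(X)\le\frac14$ for every $w\in O$.

For cuts $S\supseteq X$, let
$$H(S)=D(S)+\lambda\,u(S\setminus X)-D(X).$$
We may replace $X$ by any cut $S\supsetneq X$ that satisfies
$$H(S)\le\min\{2\tau,\ \nu\,u(S\setminus X)\}. \tag{5}$$
Indeed, the first bound gives $\lambda\,u(S\setminus X)\le H(S)+D(X)\le4\tau$. So $u(S\setminus X)\le\frac14$, and $S$ is consistent. The second bound, together with $D(S)\le D(X)+H(S)$, preserves (4).

To look for such a cut, first minimize $H$. If the minimum is negative, the minimizer satisfies (5). Otherwise $H$ is a cut function on the graph with $X$ contracted into $s$, by fact 3 of Section 4.

In that case, for each $w\in O$, apply Lemma 7 to $H$ and to the weights $w$ restricted to the complement of $X$. The denominator of the ratio is
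$$b'(S)=\min\{w(S\setminus X),\,1-w(S)\}\le b_w(S).$$
Suppose that a returned cut has $H(S)\le\nu\,b'(S)$. Since $S$ is not sparse,
$$2\nu\,b'(S)\le\Psi\,b'(S)\le D(S)\le D(X)+H(S)\le2\tau+\nu\,b'(S).$$
Hence $H(S)\le\nu\,b'(S)\le2\tau$. Also $0<b'(S)\le u(S\setminus X)$, so $S\ne X$ and (5) holds.

After at most $N$ replacements, neither step gives a new cut. By Lemma 7, we then have $H(S)\ge\lambda d\,b'(S)$ for every $w\in O$ and every cut $S\supseteq X$. If $S$ is consistent, then $b'(S)=w(S\setminus X)$. As $|O|\le d$ and $H\ge0$, we obtain $H(S)\ge\lambda\,u(S\setminus X)$, which says that $D(S)\ge D(X)$. $\square$

**Lemma 16.** *There is a polynomial time procedure that, if $S^*$ is consistent, finds either a sparse cut for a listed probe or a consistent cut $Z$ with $D(Z)\le\sigma$.*

**Proof** By rigidity and (2),
$$\ell(S^*)\le\frac{2d\sigma}\psi\le\frac1{64d^2}. \tag{6}$$
Let $X_0$ minimize $D+4\sigma\ell$. If the minimum exceeds $2\sigma$ we give up, and by (6) this does not happen when $S^*$ is consistent. Otherwise $D(X_0)\le2\sigma$ and $\ell(X_0)\le\frac12$.

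Apply Lemma 15 to $X_0$, obtaining $X\supseteq X_0$ with $D(X)\le4\sigma$. Then apply its reversed form to $X$, obtaining $X'\subseteq X$ with $D(X')\le8\sigma$. If no sparse cut was found, return a cut $Z$ of minimum excess subject to $X'\subseteq Z\subseteq X$. It is consistent, because it lies between two consistent cuts.

The cuts $S^*$, $X$ and $X'$ are consistent, and they have $b_w\le8\sigma/\psi\le\frac14$ for every listed probe. Therefore $S^*\cup X$ and $S^*\cap X'$ are consistent. By submodularity and Lemma 15,
$$D(S^*\cap X)\le D(S^*)+D(X)-D(S^*\cup X)\le\sigma,$$
$$D\big((S^*\cap X)\cup X'\big)\le D(S^*\cap X)+D(X')-D(S^*\cap X')\le\sigma .$$
The last cut lies between $X'$ and $X$, and so $D(Z)\le\sigma$. $\square$

### 7.4 The Algorithm

The algorithm keeps a collection $\mathcal C$ of bad cuts of excess at most $\kappa/2$. It also keeps one window for each pair $C,C'\in\mathcal C$ of different types.

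To open this window, consider $C\cap C'$. If it is good, we are done. Otherwise its type differs from that of one of the two cuts, say $C$, and the window is $(C\cap C',C)$. The two excesses sum to at most $3\kappa/2\le\delta/4$, so Lemma 12 applies. However the window is later narrowed, its marked vertices lie in $C\setminus C'$. Hence its probe is always passed by $C$ and failed by $C'$.

We call the probes of these windows the *current* probes.

**Algorithm**

Input: The two-colored graph for a guess $L$.
Output: A good cut, or failure.

Start with $\mathcal C=\emptyset$ and repeat the round below. Whenever a good cut is computed, output it. Whenever a sparse cut for a current probe is found, narrow the corresponding window and end the round.

1. Apply Lemma 7 to $D$ and each current probe.
2. For every two lists $I,O$ of at most $d$ current probes each:
   - (a) Run Lemma 16. Unless it returns a cut $Z$ with $D(Z)\le\sigma$, go to the next pair of lists.
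   - (b) If $Z$ has type $0$, let $Z'$ minimize $B+\frac2\kappa D+2\ell$. If $Z$ has type $1$, let $Z'$ minimize $R+\frac2\kappa D+2\ell$.
   - (c) If $Z$ and $Z'$ have different types, have excess at most $\kappa/2$, and pass the same current probes, insert them into $\mathcal C$, open the new windows, and end the round.
3. Report failure and stop.

When step 2 is reached, all current probes are rigid. In step 2(b) the cut $Z$ is bad and has excess at most $\sigma$, so by Lemma 10 its type is $0$ or $1$.

**Lemma 17.** *Under (2), the algorithm stops after $O(NQ^2)$ rounds. If $L\ge OPT$, it outputs a good cut.*

**Proof** Consider an insertion of $Z$ and $Z'$. Suppose that $\mathcal C$ already contains a cut $C$ with the class and type of $Z$, and a cut $C'$ with the class and type of $Z'$. The current probe of the pair $C,C'$ is rigid, and exactly one of them passes it. Then exactly one of $Z,Z'$ passes it, contrary to step 2(c).

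Every insertion therefore adds a new combination of a class and a type. By Lemma 14 there are at most $3Q$ insertions, and hence $O(Q^2)$ windows. Each window is narrowed at most $N$ times. This bounds the number of rounds.

Now let $L\ge OPT$. We show that step 3 is never reached. By Lemma 13, choose $O$ from the current probes that $S^*$ fails, and $I$ from those that it passes. Then $S^*$ is consistent. By (3), every cheap consistent cut passes all of $I$ and fails all of $O$, and so it agrees with $S^*$ on all current probes.

Suppose that the round reaches these lists and finds no good or sparse cut. Lemma 16 returns a consistent cut $Z$ with $D(Z)\le\sigma\le\kappa/2$. Both $R(S^*)$ and $B(S^*)$ are at most $1-2\delta+\sigma$. By (2) and (6), the value at $S^*$ of the function minimized in step 2(b) is at most
$$1-2\delta+\sigma+\frac1{16d}+\frac1{32d^2}\le1 .$$
Hence $D(Z')\le\kappa/2$ and $\ell(Z')\le\frac12$. Moreover, $B(Z')\le1$ if $Z$ has type $0$, and $R(Z')\le1$ if $Z$ has type $1$, so the types of $Z$ and $Z'$ differ. Both cuts are cheap and consistent, so they pass the same current probes. Step 2(c) therefore ends the round. $\square$

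**Proof (Theorem 3).** Choose rational $\alpha$ and $\beta$ that are smaller than $1+\epsilon$ and $1+\frac1\epsilon$, respectively, by amounts between $\gamma$ and $2\gamma$. For small $c_0$ we have $2\gamma\le\bar\epsilon/2$. Then $p\ge\bar\epsilon/2$ and $1-p\ge\bar\epsilon/3$, so $\delta\ge\bar\epsilon/6$. Since the function $1/x$ is 1-Lipschitz for $x\ge1$, we also have $0<\sigma\le4\gamma$.

The right-hand side of (2) is $\Omega(\delta^5/\log^{3/2}N)$, so (2) holds if $c_0$ is small enough. Lemma 17 and the binary search of Section 5 give the approximation guarantee.

A round tries $Q^{O(d)}$ pairs of lists, each in polynomial time. The total time is $N^{O(d^2\log d)}$ times a polynomial in the input length, and $d=O(1/\bar\epsilon)$. $\square$

## 8 The $(\alpha,\beta)$-Approximation

We now need only an acceptable cut, and this allows us to avoid the factor $\Lambda$ of Lemma 12. Set $\eta=\delta/64$, and in place of (2) assume
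$$\sigma\le\frac{\eta^2\delta}{28K}. \tag{7}$$

A cut that is not acceptable has type $0$ or $1$. We call it *blue* or *red*, respectively. By Lemma 10, the edges of the opposite color that leave such a cut $S$ have total weight less than $D(S)$.

Consider a chain $Z_1\subset\dots\subset Z_l$ of unacceptable cuts, each of excess at most $\eta$. An edge is *explained* by the chain if it leaves some $Z_j$ of its own color.

**Lemma 18.** *There is a polynomial time procedure that, given such a chain, finds an acceptable cut whenever the unexplained edges leaving $S^*$ carry total flow at most $6\sigma/\eta$.*

**Proof** We first locate two consecutive cuts of the chain between which $S^*$ is balanced, and then search between them.

Call a path *typical* if it is regular for $S^*$ and its exit edge from $S^*$ is explained. For such a path, let $j(P)$ be the index of a cut that explains this edge. A path is atypical with probability at most $7\sigma/\eta$. Both $\rho(S^*)$ and $1-\rho(S^*)$ are at least $2\delta-\sigma$. So for each color, the typical paths with an exit edge of that color have probability at least $\delta$.

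Take a median of $j(P)$ over the typical paths, and the maximal run of consecutive cuts of one color that contains it. The typical paths of the other color have their indices outside this run, and at least half of their probability is on one side of it. At that end of the run there are cuts $X=Z_i$ and $Y=Z_{i+1}$ of different colors with
$$\Pr[P\text{ typical},\ j(P)\le i]\ge\frac\delta2,\qquad \Pr[P\text{ typical},\ j(P)>i]\ge\frac\delta2. \tag{8}$$
The procedure tries every $i$, and we analyze this one.

Let $v_P$ be the head of the exit edge of $P$ from $X$, and let $w(S)=\Pr[v_P\in S]$. Call an edge *inner* if both of its ends are in $Y\setminus X$. Define the cut function
$$H(S)=D(S)+\sum_{e\text{ inner, leaves }S}f_e .$$
Inner edges leave no cut of the chain, so they are unexplained. Hence $H(X),H(Y)\le\eta$ and $H(S^*)\le7\sigma/\eta$.

We claim that every unacceptable cut $Z$ with $X\subseteq Z\subseteq Y$ and $H(Z)\le3\eta$ satisfies
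$$w(Z)\le5\eta\ \text{ if it has the color of }X,\qquad w(Z)\ge1-5\eta\ \text{ if it has the color of }Y. \tag{9}$$

Suppose that $Z$ has the color of $Y$. If $v_P\notin Z$, the exit edge of $P$ from $X$ also leaves $Z$, and its color is opposite to that of one of these two cuts. Hence $1-w(Z)\le D(X)+D(Z)\le4\eta$.

Suppose that $Z$ has the color of $X$. If $v_P\in Z$ and $P$ is regular for $X$, the exit edge of $P$ from $Z$ has its tail in $Z\setminus X$. It is either inner, or it leaves both $Z$ and $Y$, whose colors differ. Hence
$$w(Z)\le D(X)+\big(H(Z)-D(Z)\big)+D(Z)+D(Y)\le5\eta .$$
This proves (9).

Next we bound $w(S^*)$. Let $P$ be typical. If $j(P)\le i$, its exit edge from $S^*$ has its tail in $X$, so $v_P\notin S^*$ provided that $P$ is regular for $X$. If $j(P)>i$, that edge has its head outside $Y$, so $v_P\in S^*$ provided that $P$ is regular for $Y$ and $v_P\in Y$. By (8), and by (9) for $Z=Y$,
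$$b_w(S^*)\ge\delta/2-6\eta. \tag{10}$$

The procedure maintains cuts $X\subseteq X'\subset Y'\subseteq Y$, starting with $X'=X$ and $Y'=Y$. They have the colors of $X$ and $Y$, respectively, and satisfy $H(X'),H(Y')\le3\eta$. Let $w'$ be the restriction of $w$ to $Y'\setminus X'$. By (9) and (10),
$$b_{w'}(S^*)\ge\delta/2-16\eta=\delta/4 .$$
By (7), $H(S^*)/b_{w'}(S^*)\le\eta/K$. Lemma 7 therefore finds a cut $S$ with $b_{w'}(S)>0$ and $H(S)\le\eta\,b_{w'}(S)$.

Let $Z=(S\cup X')\cap Y'$. If $Z$ is acceptable, output it. Otherwise $Z$ replaces whichever of $X'$ and $Y'$ has its color. This decreases $w(Y'\setminus X')$ by at least $b_{w'}(S)$, so the values $H(S)$ over all steps sum to at most $\eta$. Since $Z$ is formed from $X$, $Y$ and these cuts by unions and intersections, $H(Z)\le3\eta$, as required.

A further step is thus always possible, and each step strictly shrinks $Y'\setminus X'$. So an acceptable cut is found within $N$ steps. The run for any other $i$ is stopped after $N$ steps, or when it cannot continue. $\square$

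It remains to find a chain to which Lemma 18 applies. We do this with the ellipsoid method [11].

**Proof (Theorem 4).** Choose $\alpha$ and $\beta$ as in the proof of Theorem 3. The right-hand side of (7) is $\Omega(\delta^3/\sqrt{\log N})$, so (7) holds for small $c_0$. Let $L\ge OPT$.

We work in the cube of vectors $x$ with $x_s=1$, $x_t=0$ and $0\le x_v\le1$. Let $x^*$ be the indicator vector of $S^*$. For $\theta$ uniform in $(0,1]$, let $Z_\theta=\{v:x_v\ge\theta\}$ and $\hat D(x)=\mathbf E\,D(Z_\theta)$. By (1), $\hat D$ is a nonnegative combination of terms $\max\{x_u-x_v,0\}$. It is therefore convex, and $\hat D(x^*)\le\sigma$.

Given a point $x$, we either find an acceptable cut or separate $x$ from $x^*$. If $x$ is outside the cube, we use a violated bound. If $\hat D(x)>2\sigma$, we use a subgradient of $\hat D$. If some $Z_\theta$ is acceptable, we output it. Otherwise we apply Lemma 18 to the chain of those $Z_\theta$ whose excess is at most $\eta$.

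Suppose that no acceptable cut is found. Consider the linear function
$$W(y)=\sum_{(u,v)\text{ unexplained}}f_{uv}\,(y_u-y_v).$$
The unexplained edges leaving $S^*$ carry more than $6\sigma/\eta$. By (1), the edges entering $S^*$ carry at most $\sigma$. Thus $W(x^*)>5\sigma/\eta$.

On the other hand, at a cut $Z$ of the chain we have $W\le D(Z)$, because every unexplained edge leaving $Z$ has the opposite color. At any other level set $Z$ we have $W\le1+D(Z)\le2D(Z)/\eta$. Averaging over $\theta$ gives $W(x)\le2\hat D(x)/\eta\le4\sigma/\eta$. So $W$ separates $x$ from $x^*$.

Let $T=\sum_eh_e$. If every coordinate changes by at most $\sigma/(2T)$, then $\hat D$ and $W$ change by at most $\sigma$. Hence none of our hyperplanes cuts off any part of the box of side $\sigma/(2T)$ at the corner $x^*$ of the cube.

The logarithm of the inverse volume of this box is polynomial in the input length. The ellipsoid method can therefore make only polynomially many steps before an acceptable cut is found. If this number is exceeded, we report failure. The binary search of Section 5 completes the proof. $\square$

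## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, 2005.

[2] H. Aissi, D. Q. Chen, and R. Ravi. Downgrading to minimize connectivity. arXiv:1911.11229, 2019.

[3] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.

[4] C. Burch, R. Carr, S. Krumke, M. Marathe, C. Phillips, and E. Sundberg. A decomposition-based pseudoapproximation algorithm for network flow inhibition. In *Network Interdiction and Stochastic Integer Programming*, pages 51–68, 2003.

[5] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[6] S. R. Chestnut and R. Zenklusen. Hardness and approximation for network flow interdiction. *Networks*, 69(4), 2017.

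[7] S. R. Chestnut and R. Zenklusen. Interdicting structured combinatorial optimization problems with $\{0,1\}$-objectives. *Mathematics of Operations Research*, 42(1), 2017.

[8] J. Chuzhoy, Y. Makarychev, A. Vijayaraghavan, and Y. Zhou. Approximation algorithms and hardness of the $k$-route cut problem. In *SODA*, 2012.

[9] M. X. Goemans and V. S. Ramakrishnan. Minimizing submodular functions over families of sets. *Combinatorica*, 15(4):499–513, 1995.

[10] I. Gonshorovitz. *Reducing the Maximum Flow*. M.Sc. thesis, Weizmann Institute of Science, 2012.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] G. Karakostas. A better approximation ratio for the vertex cover problem. *ACM Transactions on Algorithms*, 5(4), 2009.

[13] L. C. Lau, K. C. Tung, and R. Wang. Fast algorithms for directed graph partitioning using flows and reweighted eigenvalues. In *SODA*, 2024.

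[14] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[15] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

[16] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012. Numbering as in arXiv:1011.2586.
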